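\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathrm H}
\newcommand{\cB}{\mathfrak B}
\newcommand{\cG}{\mathfrak G}
\newcommand{\fb}{\mathfrak b}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\bar{\mathcal A}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\title[Tensor-Sparsity on Non-Product Domains]{Tensor-Sparsity of Solutions to
High-Dimensional\\ Elliptic Problems on Non-Product Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
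The regularity theory of Dahmen, DeVore, Grasedyck and S\"uli shows that
solutions of high-dimensional elliptic problems inherit tensor-sparsity from
their data, provided the domain is a Cartesian product. We remove this
restriction for a large class of Dirichlet problems. Suppose that a convex
domain is cut out of $(-1,1)^d$ by $m$ inequalities $\sum_j g_j(x_j)>0$ with
arbitrary concave $g_j$. We prove that the inverse Dirichlet Laplacian, with
solutions extended by zero, is approximated to accuracy $\ve$, as an operator
from $L_2$ to $H^1$, by a sum of $(\Gamma/\ve)^{Cm}$ complex tensor product
operators. Here $C$ is an absolute constant and $\Gamma\le2\sqrt d$ is a
diameter, which is at most $2$ for the ball and the simplex. A similar bound
holds for Laplace-like diffusion operators on nonconvex domains that are
described by $m$ bounded Lipschitz sums of univariate functions and satisfy a
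Hardy inequality; the exponent then depends on the Hardy constant. It follows
that data with an algebraic rate of stable tensor approximation yield solutions
with a smaller algebraic rate that has no further dependence on $d$. Lower
bounds show that the polylogarithmic ranks of the product case are lost, and
that on general convex domains the curse of dimensionality returns even for
rank-one data.
\end{abstract}

\maketitle

\section{Introduction}

Short sums of separable functions are among the few tools for representing the
solution of a partial differential equation in very many variables. Their use
rests on the expectation that data of low rank produce solutions of nearly low
rank. Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS} made this precise in the
form of regularity theorems in the energy norm. They consider a sum $\cB$ of
low-dimensional elliptic operators on a product $D=D_1\times\dots\times D_d$.
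Then ${\rm e}^{-t\cB}$ is a tensor product, and exponential sums \cite{BH,Gr}
approximate $\cB^{-1}:L_2\to\HH^1$ to accuracy $\ve$ with
$\mathcal O(\log^2(1/\ve))$ terms.

Later work has relaxed the assumptions on the \emph{operator}; see
\cite{BD,KU,GMSU} and the survey \cite{Ba}. The assumption on the \emph{domain}
has remained. Yet a single constraint that couples the variables destroys the
product structure. Proportions range over a simplex, states of bounded energy
over a ball, and the barrier of a basket option is imposed on a sum of prices.
In the study of rare events, where tensor methods are in use \cite{CHKL}, target
sets are often described by a few collective variables. In low dimensions one
can subdivide the domain into mapped squares or cubes \cite{KS}, but such
subdivisions are not available when $d$ is large. For deep neural networks,
bounds polynomial in $d$ on non-product domains are known \cite{GH}. They rely
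on composition of functions and give no control on ranks. To our knowledge, no
rank bound polynomial in $d$ and $1/\ve$ has been established even for the
Poisson equation on the ball with general rank-one data.

\emph{The aim of this paper is to formulate a notion of tensor-sparsity for
domains, to verify it for broad families, and to prove that on such domains,
under a Hardy inequality, the Dirichlet problem preserves tensor-sparsity.}

The unit ball $\Omega\subset(-1,1)^d$ already shows the difficulty. One would
like to build the solution by an iteration whose steps have low rank. Since
ranks multiply, a polynomial bound calls for $\mathcal O(\log(1/\ve))$ steps,
each of bounded cost. If the boundary condition is imposed by a penalty outside
$\Omega$, the penalty parameter is a power of $1/\ve$, and so is the usual bound
on the number of steps. The walk on spheres \cite{Mu,BB} adapts its steps to the
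distance from the boundary and converges geometrically. However, each step
changes this distance by a relative amount of only $d^{-1/2}$, so that the
number of steps grows with $d$. Moreover, a cut-off that resolves the curved
boundary on the scale $\ve$ has a rank that grows like a power of $1/\ve$.

We overcome these obstacles in three steps. First, spherical means are replaced
by averages of the wave group of $\cB$. These are not positive, but they are
local, they are rapidly convergent exponential sums, and they yield an equation
for the solution whose condition number depends only on the Hardy constant.
Second, cut-offs are required to be of low rank only \emph{locally}, on sets
whose size is the distance to the boundary. By finite speed of propagation, the
global cost of resolving the boundary is then paid once, and not in every step.
Third, for separable convex constraints we show that the distance to the
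boundary is detected, up to an absolute factor, by sums of univariate functions.
This is why no smoothness, curvature or aspect ratio enters the convex case.

Several ingredients are classical. The use of the wave equation to localize
functions of an operator is due to Cheeger, Gromov and Taylor \cite{CGT}.
Boundary decay is derived from Hardy's inequality as in Davies \cite{Da}. The
comparison of geometric convergence with geometric growth of ranks follows
Kressner and Uschmajew \cite{KU}.

In \S\ref{s:setting} we fix the setting and a calculus for sums of tensor
product operators. Tensor-sparse domains are introduced in \S\ref{s:domains}.
The main results are stated in \S\ref{s:main}: Theorem \ref{t:main} is the
general bound, Theorems \ref{t:convex} and \ref{t:collective} are its geometric
forms, and Theorem \ref{t:reg} is the regularity theorem in the classes of
\cite{DDGS}. The proof of Theorem \ref{t:main} occupies \S\ref{s:proof}. We
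close in \S\ref{s:loss} with lower bounds and open questions. All results
concern ranks; we do not analyze the cost of a fully discrete algorithm.

\section{The General Setting}\label{s:setting}

All function spaces are complex, and the rank of a function is the least number
of terms in a representation as a sum of products $v_1(x_1)\cdots v_d(x_d)$. The
letters $C,c$ denote positive \emph{absolute} constants, which may change from
line to line.

\subsection{A class of elliptic problems}
Let $D=D_1\times\dots\times D_d$ with $D_j\subset\R^p$ open and convex. On $D_j$
we are given a measure $\mu_j$ with a positive continuous density and a form
\[
\fb_j(v,w)=\int_{D_j}\big(a_j\nabla v\cdot\nabla\bar w+c_jv\bar w\big)\,{\rm d}\mu_j .
\]
Here $c_j\ge0$ is bounded, and $a_j$ is a measurable real symmetric matrix that
is locally uniformly positive definite and satisfies $a_j\le I$. The domain of
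$\fb_j$ is either the full weighted Sobolev space or the closure of
$C_c^\infty(D_j)$ in it. Let $\cB_j$ be the associated self-adjoint operator and
\[
\cB=\sum_{j=1}^d I\otimes\dots\otimes\cB_j\otimes\dots\otimes I
\quad\text{on } L_2(D):=L_2(D,\mu_1\otimes\dots\otimes\mu_d).
\]
We assume the normalization $\cB\ge I$. As in \cite{DDGS}, $\HH^t$ is the space
with norm $\|v\|_t=\|\cB^{t/2}v\|_{L_2(D)}$. The form of $\cB$ is denoted by
$\fb$, and $\nabla_av:=(a_j^{1/2}\nabla_{x_j}v)_{j}$. Multiplication by a real
bounded Lipschitz function $\varphi$ preserves $\HH^1$, and the product rule gives
\begin{equation}\label{ims}
\|\varphi v\|_1^2=\re\fb(v,\varphi^2v)+\|v\nabla_a\varphi\|_0^2,\qquad v\in\HH^1.
\end{equation}

A subdomain is specified by a \emph{defining function}, that is, a
$1$-Lipschitz function $\omega:D\to[0,1]$ with $\Omega=\{\omega>0\}\ne\emptyset$.
Let $V$ be the closure in $\HH^1$ of the functions that vanish on $\{\omega<s\}$
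for some $s>0$. If all $\fb_j$ carry Dirichlet conditions, $V$ is the closure of
$C_c^\infty(\Omega)$. For $f\in\HH^{-1}$ we consider the problem:
\begin{equation}\label{problem}
\text{Find $u\in V$ such that}\quad\fb(u,v)=\langle f,v\rangle\quad\forall\,v\in V.
\end{equation}
We write $u=\cG f$. Thus $u$ is a function on $D$ that vanishes outside
$\Omega$, and $\|u\|_1\le\|f\|_{-1}$. Our analytic assumption is a Hardy inequality.

\medskip\noindent
{\bf (H)} \emph{There is a $\kappa\ge1$ such that
$\|v/\omega\|_{L_2(\Omega)}\le\kappa\|v\|_1$ for all $v\in V$.}
\medskip

We recall that on every convex open set $\Omega$, in any dimension,
\begin{equation}\label{hardy}
\int_\Omega\frac{|v|^2}{\dist(x,\partial\Omega)^2}\,{\rm d}x\le4\int_\Omega|\nabla v|^2\,{\rm d}x,
\qquad v\in H^1_0(\Omega);
\end{equation}
see \cite{MMP}.

\subsection{Sums of tensor product operators}
A bounded operator $A^{(1)}\otimes\dots\otimes A^{(d)}$ on $L_2(D)$ is called
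\emph{elementary}. It does not increase ranks. For $G\subset D$ we regard
$L_2(G)$ as the subspace of functions that vanish outside $G$. For a bounded
operator $A$ on $L_2(D)$ put
\[
\cK_G(A):=\inf\Big\{\sum_{n}\|A_n\|^{1/2}:\ A_n\text{ elementary},\
Az=\sum_nA_nz\ \text{ for all }z\in L_2(G)\Big\},
\]
and $\cK:=\cK_D$. Functions are identified with multiplication operators.

\begin{lemma}\label{l:rules}
{\rm(i)} $\cK_G$ is countably subadditive and increases with $G$.

\noindent{\rm(ii)} If $A'$ maps $L_2(G)$ into $L_2(G')$, then
$\cK_G(AA')\le\cK_{G'}(A)\,\cK_G(A')$.

\noindent{\rm(iii)} If $\cK(A)<K$, then for each $R\ge1$ there are elementary
$A_1,\dots,A_R$ with $\|A-\sum_nA_n\|\le K^2/R$ and $\sum_n\|A_n\|\le K^2$.
\end{lemma}

\begin{proof}
The series converge absolutely, so (i) and (ii) follow by adding and multiplying
them. Part (iii) is Stechkin's argument. Order the terms by decreasing norm.
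Then $\|A_n\|^{1/2}\le K/R$ for $n>R$, and hence $\sum_{n>R}\|A_n\|\le K^2/R$.
\end{proof}

A function of the form $\sum_j\phi_j(x_j)$ is called \emph{additive}.

\begin{lemma}\label{l:exp}
{\rm(i)} Let $\phi$ be real and additive with $|\phi|\le L$ on $G$, where
$L\ge1$. If $\varphi\in C^3(\R)$ is supported in $[-1,1]$ and
$\|\varphi\|_{C^3}\le M$, then $\cK_G(\varphi(\phi))\le C(ML)^{1/2}$.

\noindent{\rm(ii)} Let $\mathfrak C=\sum_j\mathfrak C_j$, where $\mathfrak C_j$
is a nonnegative self-adjoint operator acting on the $j$th factor. If
$\psi\in C^3[0,\infty)$ and $|\psi^{(i)}(\lambda)|\le M(1+\lambda)^{-1-i}$ for
$0\le i\le3$, then $\cK(\psi(\mathfrak C))\le CM^{1/2}$.
\end{lemma}

\begin{proof}
(i) The periodization of $\varphi$ with period $L+1$ equals $\varphi$ on
$[-L,L]$. Its Fourier coefficients are bounded by $CML^{-1}(1+|n|/L)^{-3}$, so
their square roots sum to at most $C(ML)^{1/2}$. Each ${\rm e}^{i\xi\phi}$,
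$\xi\in\R$, is elementary of norm one.

(ii) For $\re z>0$ the operator ${\rm e}^{-z\mathfrak C}$ is an elementary
contraction. It therefore suffices to write
$\psi(\lambda)=\sum_n\gamma_n{\rm e}^{-z_n\lambda}$ for $\lambda\ge0$, with
$\re z_n>0$ and $\sum_n|\gamma_n|^{1/2}\le CM^{1/2}$.

Consider first a function $\varphi$ as in (i). Periodize
${\rm e}^\lambda\varphi(\lambda)$ with period $20$ and multiply its Fourier
series by ${\rm e}^{-\lambda}$. This gives a series of the required kind, whose
sum for $\lambda\ge0$ is
\[
\varphi(\lambda)+\sum_{k\ge1}\varphi_k\Big(\frac{\lambda}{21k}\Big),\qquad
\varphi_k(t):={\rm e}^{-20k}\varphi(21kt-20k).
\]
Each $\varphi_k$ is supported in $[-1,1]$, and
\[
\sum_{k\ge1}\|\varphi_k\|_{C^3}^{1/2}\le M^{1/2}\sum_{k\ge1}(21k)^{3/2}{\rm e}^{-10k}\le\tfrac12M^{1/2}.
\]
A dilation of $\lambda$ does not change the coefficients of an exponential sum.
We may thus treat the $\varphi_k$ in the same way and iterate. The remainders
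tend to zero uniformly, and the bounds form a geometric series.

Finally, extend $\psi$ across $0$ and use a dyadic partition of unity. This
writes $\psi$ as a sum over $n\ge0$ of dilates of functions supported in
$[-1,1]$ whose $C^3$ norms are at most $C2^{-n}M$.
\end{proof}

\section{Tensor-Sparse Domains}\label{s:domains}

\subsection{A sparsity model for the geometry}
We measure a domain by the cost of a Whitney-type partition of unity. Fix
$\sigma:=256$.

\begin{definition}\label{d:complexity}
Let $q,\Gamma\ge1$. A defining function $\omega$ has complexity $(q,\Gamma)$ if
there are countably many nonzero Borel functions $\theta_i\ge0$ with
$\sum_i\theta_i=1_\Omega$, and numbers $s_i>0$, such that the sets
$G_i:=\{\theta_i>0\}$ and $G_i^+:=\{x\in D:\dist(x,G_i)\le s_i/2\}$ satisfy
\begin{itemize}
\item[{\rm(W1)}] $s_i\le\omega\le\sigma s_i$ on $G_i$;
\item[{\rm(W2)}] $\sum_k\cK_{G_i^+}(\theta_k)\le2^q$ for every $i$;
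\item[{\rm(W3)}] $\sum_{i:\,s_i\ge s}\cK(\theta_i)\le(\Gamma/s)^q$ for $0<s\le1/2$.
\end{itemize}
\end{definition}

Note that $s_i/2\le\omega\le2\sigma s_i$ on $G_i^+$. In the constructions below,
functions $\theta_i$ that vanish identically are discarded.

\begin{lemma}\label{l:intersect}
If $\omega_1,\dots,\omega_m$ have complexity $(q,\Gamma)$ and
$\omega:=\min_\nu\omega_\nu\not\equiv0$, then $\omega$ has complexity $(mq,\Gamma)$.
\end{lemma}

\begin{proof}
Take the products $\theta_{i_1}^{(1)}\cdots\theta_{i_m}^{(m)}$ with scales
$\min_\nu s_{i_\nu}^{(\nu)}$. Then (W1) holds, and each new enlarged set lies in
the $m$ corresponding old ones. By Lemma \ref{l:rules}, the sums in (W2) and
(W3) are at most the products of the old sums.
\end{proof}

\subsection{Separable convex constraints}

\begin{proposition}\label{p:convex}
Let $g=\sum_jg_j(x_j)$ be nonconstant, with $g_j:\R^p\to\R$ concave. Suppose
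that $D\cap\{g>0\}$ is nonempty and has diameter at most $\Gamma$, where
$\Gamma\ge1$. Let $\varrho(x)$ be the distance from $x$ to
$\{g\le0\}\subset\R^{dp}$. Then $\omega=\min\{1,\varrho\}$ has complexity $(C,\Gamma)$.
\end{proposition}

\begin{proof}
Let $g(x)>0$ and $\varrho=\varrho(x)$. Since $g$ is concave and nonnegative on
the ball of radius $\varrho$ about $x$,
\begin{equation}\label{harnack}
g(x+h)\le g(x)(1+|h|/\varrho)\ \text{ for all }h,\qquad
g(x+h)\ge g(x)(1-|h|/\varrho)\ \text{ for }|h|\le\varrho.
\end{equation}
Moreover, $g(x+\varrho e)=0$ for some unit vector $e$, and so
\begin{equation}\label{beyond}
g(x)-g(x+te)\ge g(x)\,t/\varrho,\qquad t\ge\varrho.
\end{equation}

\emph{Detecting the distance.} For $\gamma,t>0$ define
\[
b_{\gamma,t}(x):=\sum_{j=1}^d\ \max_{|h_j|\le t}
\Big(\frac{g_j(x_j)-g_j(x_j+h_j)}{\gamma}-\frac{|h_j|^2}{t^2}\Big).
\]
This function is additive with nonnegative summands. We claim that whenever
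$\gamma/2\le g(x)\le2\gamma$,
\begin{equation}\label{detect}
\varrho\le t/4\ \Longrightarrow\ b_{\gamma,t}(x)\ge1,\qquad\quad
\varrho\ge4t\ \Longrightarrow\ b_{\gamma,t}(x)\le1/16.
\end{equation}
For the first implication take $h=te$ and use \eqref{beyond}.

For the second let $h$ be a maximizer. Run through the indices $j$ and close a
group $J$ as soon as $\sum_{j\in J}|h_j|^2\ge t^2$. Let $h_J$ be the vector
obtained from $h$ by setting the components outside $J$ to zero, and let
$\alpha_J=|h_J|/t$. Then $\alpha_J\le\sqrt2$ for all groups, and $\alpha_J\ge1$
except possibly for the last one. By additivity and \eqref{harnack}, the group
$J$ contributes
\[
\frac{g(x)-g(x+h_J)}{\gamma}-\alpha_J^2\le\frac{\alpha_J}{2}-\alpha_J^2.
\]
This is negative if $\alpha_J\ge1$, and it never exceeds $1/16$. Thus
\eqref{detect} holds.

\emph{The partition.} Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals
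$1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Fix also $0\le\beta\in C_c^\infty(1/2,2)$
with $\sum_{k\in\Z}\beta(2^kt)=1$ for $t>0$. For $k\in\Z$ and $\ell\ge0$ put
\[
\Theta_{k,\ell}:=\vartheta\big(b_{2^{-k},\,16^{-\ell}/4}\big),\qquad\Theta_{k,-1}:=0,\qquad
\theta_{k,\ell}:=\beta(2^kg)\,(\Theta_{k,\ell}-\Theta_{k,\ell-1}).
\]
By Lemma \ref{l:exp}(ii), $\cK(\Theta_{k,\ell})\le C$. Where $\beta(2^kg)\neq0$,
\eqref{detect} shows that $\Theta_{k,\ell}=1$ if $\varrho\ge16^{-\ell}$ and
$\Theta_{k,\ell}=0$ if $\varrho\le16^{-\ell-1}$. Hence the $\theta_{k,\ell}$ are
nonnegative, sum to $1_\Omega$, and satisfy (W1) with $s_{k,\ell}=16^{-\ell-1}$.

By \eqref{harnack}, $1/4\le2^kg\le3$ on $G^+_{k,\ell}$. Therefore
$\theta_{k',\ell'}$ vanishes on this set unless $|k-k'|+|\ell-\ell'|\le C$. In
that case Lemma \ref{l:exp}(i) gives $\cK_{G^+_{k,\ell}}(\beta(2^{k'}g))\le C$.
This proves (W2).

Finally let $g^*:=\sup_Dg=\sum_j\sup_{D_j}g_j$. On $D$ the function $1-g/g^*$ is
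additive with nonnegative summands. If $\theta_{k,\ell}\not\equiv0$ and
$s_{k,\ell}\ge s$, then \eqref{harnack} gives $1/2\le2^kg^*\le4\Gamma/s$. So
there are at most $C\log^2(\Gamma/s)$ such pairs $(k,\ell)$. Applying Lemma
\ref{l:exp}(ii) to $\psi(\lambda)=\beta(2^kg^*(1-\lambda))$, we obtain
$\cK(\beta(2^kg))\le C(\Gamma/s)^{3/2}$. This proves (W3).
\end{proof}

\subsection{Collective variables}

\begin{proposition}\label{p:collective}
Let $\Phi:D\to\R^m$ be continuous with additive components, let $U\subset\R^m$
be open, and let $\Omega=\Phi^{-1}(U)\neq\emptyset$. Equip $\R^m$ with the maximum
norm. Assume that $\Phi$ is $1$-Lipschitz on $\Omega$ and that
$\diam\Phi(D)\le\Gamma$, where $\Gamma\ge1$. Then
\[
\omega:=\rho\circ\Phi,\qquad\rho(y):=\min\{1,\dist(y,\R^m\setminus U)\},
\]
is a defining function of complexity $(Cm,\Gamma)$.
\end{proposition}

\begin{proof}
The function $\omega$ is continuous, $1$-Lipschitz on $\Omega$ and zero
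elsewhere. Since $D$ is convex, it is $1$-Lipschitz on $D$.

Fix $0\le\beta\in C_c^\infty(-1,1)$ whose integer translates sum to one, and put
$\beta_{\ell,n}(y):=\prod_{\nu=1}^m\beta(2^{\ell+2}y_\nu-n_\nu)$ for $\ell\ge0$,
$n\in\Z^m$. Let $I_\ell$ consist of those $n$ for which the support of
$\beta_{\ell,n}$ meets $\{\rho\ge2^{-\ell}\}$. Then
$\Theta_\ell:=\sum_{n\in I_\ell}\beta_{\ell,n}$ equals $1$ on
$\{\rho\ge2^{-\ell}\}$ and $0$ on $\{\rho\le2^{-\ell-1}\}$. With
$\Theta_{-1}:=0$ define
\[
\theta_{\ell,n}:=\big(\beta_{\ell,n}\,(1-\Theta_{\ell-1})\big)\circ\Phi,\qquad
s_{\ell,n}:=2^{-\ell-1},\qquad n\in I_\ell.
\]
The sum over $n$ is $(\Theta_\ell-\Theta_{\ell-1})\circ\Phi$. We thus have a
partition of $1_\Omega$ that satisfies (W1).

Suppose that $\diam\Phi(G)\le L2^{-\ell}$ with $L\ge1$. At most $(CL)^m$ of the
functions $\beta_{\ell,n}\circ\Phi$ and $\beta_{\ell-1,n}\circ\Phi$ are nonzero
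on $G$. By Lemmas \ref{l:rules} and \ref{l:exp}(i), each of them has
$\cK_G\le(CL)^{m/2}$. Therefore
\begin{equation}\label{level}
\sum_{n\in I_\ell}\cK_G(\theta_{\ell,n})\le(CL)^{3m}.
\end{equation}
On $G^+_{\ell,n}$ only levels $\ell'$ with $|\ell-\ell'|\le C$ occur, and
$\diam\Phi(G^+_{\ell,n})\le2^{-\ell}$. So (W2) follows from \eqref{level} with
$L=C$. Taking $G=D$ and $L=2^\ell\Gamma$ gives (W3).
\end{proof}

\section{Regularity Theorems on Non-Product Domains}\label{s:main}

\subsection{Approximations to the solution operator}
The following theorem takes the place of the exponential sum approximation of
$\cB^{-1}$. Its proof is deferred to \S\ref{s:proof}.

\begin{theorem}\label{t:main}
Let $\omega$ have complexity $(q,\Gamma)$ and assume {\bf(H)}. Then
\begin{equation}\label{smooth}
\|\cG f\|_{1+\delta}\le C\kappa^3\|f\|_0,\qquad\delta:=1/(4\kappa).
\end{equation}
Moreover, for each $0<\ve\le1/2$ there are elementary operators $L_1,\dots,L_R$
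such that
\begin{equation}\label{approx}
\Big\|\cG f-\sum_{n=1}^RL_nf\Big\|_1\le\ve\|f\|_0\qquad\forall\,f\in L_2(D),
\end{equation}
and
\begin{equation}\label{rank}
R+\sum_{n=1}^R\|L_n\|_{L_2\to\HH^1}\le\Gamma^{2q}(\kappa/\ve)^{Cq\kappa^3}.
\end{equation}
\end{theorem}

For separable convex constraints all hypotheses hold with absolute constants.

\begin{theorem}\label{t:convex}
Let $\diam D_j\le2$ for all $j$, and let $\cB$ be the Dirichlet Laplacian on $D$. Let
\[
\Omega=\{x\in D:\ g^{(1)}(x)>0,\dots,g^{(m)}(x)>0\}\neq\emptyset,
\]
where the $g^{(\nu)}:\R^{dp}\to\R$ are nonconstant, additive and concave. Let
$\Gamma$ be the maximum of $1$ and the diameters of the sets
$D\cap\{g^{(\nu)}>0\}$, so that $\Gamma\le2\sqrt d$. Then, for $0<\ve\le1/2$,
\eqref{approx} holds with
\[
R\le(\Gamma/\ve)^{Cm}.
\]
\end{theorem}

\begin{proof}
We have $\cB\ge\pi^2/4\ge1$. By Proposition \ref{p:convex} and Lemma
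\ref{l:intersect}, $\Omega$ has a defining function of complexity $(Cm,\Gamma)$
with $\omega\ge\min\{1,\dist(\cdot,\partial\Omega)\}$ on $\Omega$. By
\eqref{hardy}, {\bf(H)} holds with $\kappa=\sqrt5$. Apply Theorem \ref{t:main}.
\end{proof}

In particular, $R\le\ve^{-C}$ in every dimension for the Euclidean ball, the
simplex, the cross-polytope, and all centered axis-parallel ellipsoids in the
unit ball, however elongated. For the unit ball of any $\ell_r$ norm,
$R\le(d/\ve)^C$. Combining Theorem \ref{t:main} with Proposition
\ref{p:collective} gives a result that needs no convexity.

\begin{theorem}\label{t:collective}
Let $\cB$ be as in \S\ref{s:setting}, let $\Omega=\Phi^{-1}(U)$ and $\omega$ be
as in Proposition \ref{p:collective}, and assume {\bf(H)}. Then, for
$0<\ve\le1/2$, \eqref{approx} holds with $R\le\Gamma^{Cm}(\kappa/\ve)^{Cm\kappa^3}$.
\end{theorem}

\begin{example}\rm
Let $\cB$ be the Dirichlet Laplacian on $(-1,1)^d$. In both cases below,
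$\Gamma\le2\sqrt d$ and $\kappa$ is independent of $d$.

(a) Let $\Phi(x)=d^{-1/2}\sum_j\phi_j(x_j)$ with Lipschitz functions $\phi_j$ on
$\R$ such that $0<\alpha\le\phi_j'\le1$, and let $U\subset\R$ be open. Along
lines parallel to $(1,\dots,1)$, $\Phi$ increases at a rate of at least
$\alpha$. Applying \eqref{hardy} on these lines gives $\kappa^2\le1+4/\alpha^2$.

(b) Let $\Phi(x)=Qx$, where $Q\in\R^{m\times d}$ has orthonormal rows, and let
$U$ be any open set on which \eqref{hardy} holds with some constant $c_U$ in
place of $4$. Applying this on planes parallel to the row space of $Q$ gives
$\kappa^2\le1+mc_U$.
\end{example}

\subsection{Inheritance of tensor-sparsity}
We use the basis-free sparsity model of \cite[\S5]{DDGS} with algebraic rates.
For $\alpha,\zeta>0$, let $\|v\|_{\cA^\alpha(\HH^t,\HH^{t+\zeta})}$ be the
infimum of all $M$ with the following property. For every $r\ge1$ there is a sum
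$v_r$ of at most $r$ rank-one terms such that $\|v-v_r\|_t\le Mr^{-\alpha}$, and
such that $v_r$ and each of its terms have $\HH^{t+\zeta}$ norm at most $M$.

\begin{theorem}\label{t:reg}
Under the assumptions of Theorem \ref{t:main}, let $\alpha>0$ and
$0<\zeta\le1$. Then the solution of \eqref{problem} satisfies
\[
\|u\|_{\cA^{\alpha'}(\HH^1,\HH^{1+\zeta'})}\le C\kappa^3\,\Gamma\,
\|f\|_{\cA^\alpha(\HH^{-1},\HH^{-1+\zeta})},\qquad
\zeta'=\frac{\zeta}{4\kappa},\quad\frac1{\alpha'}=\frac1\alpha+\frac{Cq\kappa^4}{\zeta}.
\]
\end{theorem}

\begin{proof}
By interpolation between \eqref{smooth} and $\|\cG f\|_1\le\|f\|_{-1}$, the
operator $\cG:\HH^{-1+\zeta}\to\HH^{1+\zeta'}$ has norm at most $C\kappa^3$.
Suppose that $f$ has approximants $f_r$ with $M=1$. Given $\ve\le1/2$, put
$r=\lceil\ve^{-1/\alpha}\rceil$, $\tau=\ve^{2/\zeta'}$ and $E={\rm e}^{-\tau\cB}$.
The operator $E$ is elementary, and the spectral theorem gives
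\begin{equation}\label{heat}
\|Ev\|_{t+s}\le\tau^{-1/2}\|v\|_t,\qquad\|v-Ev\|_t\le\tau^{s/2}\|v\|_{t+s},
\qquad0\le s\le1,\quad0<\tau\le1.
\end{equation}
Let $L=\sum_nL_n$ satisfy \eqref{approx} with accuracy $\tau^2$, and let $R'$ be
the corresponding right-hand side of \eqref{rank}. Put $\tilde u:=ELEf_r$. Then
$\|\tilde u-E\cG Ef_r\|_{1+\zeta'}\le\tau$. Hence
$\|\tilde u\|_{1+\zeta'}\le C\kappa^3$ and
\[
\|u-\tilde u\|_1\le\|f-f_r\|_{-1}+\|f_r-Ef_r\|_{-1}+\|(I-E)\cG Ef_r\|_1+\tau\le C\kappa^3\ve.
\]
The function $\tilde u$ has at most $rR'$ rank-one terms, whose $\HH^{1+\zeta'}$
norms sum to at most $rR'/\tau$. Splitting large terms into equal parts, we
obtain at most $2rR'/\tau\le(\Gamma/\ve)^{1/\alpha'}$ terms of norm at most one.

Given a number $N$ of terms, choose $\ve=\Gamma N^{-\alpha'}$. If this exceeds
$1/2$, use the approximant $0$ and the bound $\|u\|_1\le2$.
\end{proof}

\subsection{Errors relative to the volume of the domain}
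The volume of $\Omega$ may be exponentially smaller than that of $D$. For data
such as $f\equiv1$, an error of size $\ve\|f\|_0$ is then of no use. The next
result replaces the volume of $D$ by that of $\Omega$ at polynomial cost.

\begin{corollary}\label{c:volume}
In the setting of Theorem \ref{t:convex}, let $f$ have rank $r$ and satisfy
$|f|\le1$ on $D$. For $0<\ve\le1/2$ there is a function $\tilde u$ of rank at
most $r\,(dp/\ve)^{Cm}$ with $\|u-\tilde u\|_1\le\ve|\Omega|^{1/2}$.
\end{corollary}

\begin{proof}
Put $n=dp$. Let $x_0$ and $r_0$ be the center and radius of a largest ball in
$\Omega$. By \eqref{hardy}, $\|u\|_1\le2r_0|\Omega|^{1/2}$, so we may assume
$r_0\ge\ve/2$. It suffices to find $\chi$ of rank at most $(n/\ve)^{Cm}$ with
$\|1_\Omega-\chi\|_0\le\frac\ve2|\Omega|^{1/2}$. Indeed, $u=\cG(1_\Omega f)$, and
we can then apply Theorem \ref{t:convex} with accuracy $\ve/4$ to $\chi f$.

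Write $g=(g^{(\nu)})_\nu$ and normalize $g^{(\nu)}(x_0)=1$. By \eqref{harnack},
$g^{(\nu)}\le B:=1+4\sqrt d/\ve$ on $D$. Let $D'$ be the product of the
projections of $\Omega$ onto the factors $D_j$. On $D'$ each summand of
$g^{(\nu)}$ is within $B$ of its supremum over $D_j$, so $g^{(\nu)}\ge-dB$ there.

The function $v(t):=|\{x\in D':g^{(\nu)}(x)>t_\nu\ \forall\nu\}|$ is the volume
of the sections of a convex set. It is therefore log-concave, by the
Brunn--Minkowski inequality. It is also nonincreasing in each variable and
positive near $0$. Hence $v(t)\le|\Omega|{\rm e}^{-2\xi\cdot t}$ on $\R^m$ for
some $\xi\in[0,\infty)^m$. Considering the set $sx_0+(1-s)\Omega$, we find
\begin{equation}\label{shrink}
v(s,\dots,s)\ge(1-s)^n|\Omega|,\qquad0\le s<1,
\end{equation}
and so $2\sum_\nu\xi_\nu\le n$. Cover the range of $g$ on $D'$ by half-open
cubes $t+(0,1/n]^m$. Each contributes at most ${\rm e}|\Omega|$ to the integral
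of ${\rm e}^{2\xi\cdot g}$. Thus the rank-one function
$z:=1_{D'}{\rm e}^{\xi\cdot g}$ satisfies $\|z\|_0^2\le(CndB)^m|\Omega|$.

Let $\psi$ be a dilate of a fixed smooth step function, rising from $0$ to $1$
on $[0,\ve^2/(16n)]$. Put
$F:=\prod_\nu\psi(g^{(\nu)}){\rm e}^{-\xi_\nu g^{(\nu)}}$. By \eqref{shrink},
$\|1_\Omega-Fz\|_0\le\frac\ve4|\Omega|^{1/2}$. Regard the $\nu$th factor of $F$
as a function of $1-g^{(\nu)}/\sup_Dg^{(\nu)}$. Lemma \ref{l:exp}(ii) then gives
$\cK(F)\le(n/\ve)^{Cm}$. Truncating $F$ by Lemma \ref{l:rules}(iii) and applying
the result to $z$ yields $\chi$.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

\subsection{A mean value property}
Fix an even function $k_0\in C_c^\infty(-1,1)$ with integral one, and define
\[
w(\lambda):=\int k_0(t)\cos(t\sqrt\lambda)\,{\rm d}t,\qquad
m_0(\lambda):=\frac{1-w(\lambda)}{\lambda},\qquad m_1:=w,\qquad
\psi_n(\lambda):=\lambda m_n(\lambda).
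\]
These functions are entire, and $w$ and its derivatives decrease rapidly on
$[0,\infty)$. By Lemma \ref{l:exp}(ii),
\begin{equation}\label{Kw}
\cK\big(m_n(h^2\cB)\big)+\cK\big(\psi_n(h^2\cB)\big)\le C,\qquad h>0,\quad n=0,1.
\end{equation}

\begin{lemma}\label{l:mean}
Let $h>0$ and $n\in\{0,1\}$. The operators $m_n(h^2\cB)$ and $\psi_n(h^2\cB)$
map $L_2(G)$ into $L_2(\{\dist(\cdot,G)\le h\})$. If $f\in L_2(D)$ and $u=\cG f$, then
\begin{equation}\label{mean}
\psi_n(h^2\cB)u=h^2m_n(h^2\cB)f\quad\text{a.e. on }\{\omega\ge2h\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z\in\HH^1$ and $y(t)=\cB^{-1/2}\sin(t\cB^{1/2})z$. For a bounded
$1$-Lipschitz function $\varphi$ and $\lambda>0$ consider the weighted energy
\[
W(t):=\int_D{\rm e}^{2\lambda\varphi}\Big(|y'|^2+|\nabla_ay|^2+\sum_jc_j|y|^2\Big).
\]
Testing $y''=-\cB y$ with ${\rm e}^{2\lambda\varphi}y'$ gives
$W'=-4\lambda\re\int_D{\rm e}^{2\lambda\varphi}\,\overline{y'}\,\nabla_ay\cdot\nabla_a\varphi$.
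Hence $|W'|\le2\lambda W$, and
\[
\|{\rm e}^{\lambda\varphi}\cos(t\cB^{1/2})z\|_0\le{\rm e}^{\lambda|t|}\|{\rm e}^{\lambda\varphi}z\|_0.
\]
By density this holds for all $z\in L_2(D)$. Take $z\in L_2(G)$ and
$\varphi=\min\{\dist(\cdot,G),|t|+1\}$, and let $\lambda\to\infty$. It follows
that $\cos(t\cB^{1/2})$ enlarges supports by at most $|t|$.

Each of the four functions is an integral of $\cos(t\sqrt\lambda)$ against a
finite measure on $[-1,1]$. For $\psi_1$ this follows by integration by parts,
and for $m_0$ from the identity
$(1-\cos(t\sqrt\lambda))/\lambda=\int_0^{|t|}(|t|-s)\cos(s\sqrt\lambda)\,{\rm d}s$.
This proves the first assertion.

If $z\in L_2(\{\omega\ge2h\})$, then $v=m_n(h^2\cB)z$ lies in $\HH^2$ and
vanishes on $\{\omega<h\}$. Thus $v\in V$, and
$\langle u,\psi_n(h^2\cB)z\rangle=h^2\fb(u,v)=h^2\langle f,m_n(h^2\cB)z\rangle$.
This is \eqref{mean}.
\end{proof}

\subsection{Excess regularity}
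We now prove \eqref{smooth}. Let $\varphi=\max\{\omega,s\}^{-2\delta}$ with
$0<s<1$. Then $\omega\varphi\le1$, and
$|\nabla_a\varphi|\le2\delta\varphi/\omega$ on $\Omega$. Both $\varphi u$ and
$\varphi^2u$ belong to $V$. By \eqref{ims} and {\bf(H)},
\[
\|\varphi u\|_1^2\le\kappa\|f\|_0\|\varphi u\|_1+(2\delta\kappa)^2\|\varphi u\|_1^2.
\]
Since $2\delta\kappa=1/2$, another use of {\bf(H)} and the limit $s\to0$ give
$\|\omega^{-1-2\delta}u\|_{L_2(\Omega)}\le2\kappa^2\|f\|_0$.

Let $h\le1$. On $\{\omega\ge2h\}$ the function $\psi_0(h^2\cB)u$ is given by
\eqref{mean}. On the rest of $D$ it depends only on the values of $u$ on
$\{\omega\le3h\}$. Therefore
\[
\|\psi_0(h^2\cB)u\|_0\le Ch^2\|f\|_0+C\|u\|_{L_2(\{\omega\le3h\})}\le C\kappa^2h^{1+2\delta}\|f\|_0.
\]
Since $\psi_0(\lambda)\to1$ as $\lambda\to\infty$, we obtain
$\|1_{[\lambda,\infty)}(\cB)u\|_0\le C\kappa^2\lambda^{-1/2-\delta}\|f\|_0$ for
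$\lambda\ge1$. Summing over dyadic intervals,
\[
\|u\|_{1+\delta}^2\le C\kappa^4\|f\|_0^2\sum_{k\ge0}2^{-k\delta}\le C\kappa^5\|f\|_0^2,
\]
which implies \eqref{smooth}.

\subsection{A well-conditioned equation}
We impose \eqref{mean} in the least squares sense, with $h$ proportional to
$\omega$. For $\ell\ge0$ put
\[
S_\ell:=\{2^{-\ell-2}\le\omega\le2^{-\ell+2}\},\qquad
\eta_\ell:=\sum_{i:\,G_i\cap S_\ell\ne\emptyset}\theta_i,\qquad
h_\ell:=\frac{2^{-\ell}}{32\sigma^2},\qquad P:=\sum_is_i\theta_i.
\]
By (W1) we have $\omega/\sigma\le P\le\omega$ and $1_{S_\ell}\le\eta_\ell\le1$, and
\begin{equation}\label{shell}
2^{-\ell}/(4\sigma)\le\omega\le4\sigma2^{-\ell}\quad\text{on }\{\eta_\ell>0\}.
\end{equation}
For $n=0,1$ define
\[
Z_{\ell,n}:=2^\ell\eta_\ell^{1/2}\,\psi_n(h_\ell^2\cB)\,P,\qquad
Y_{\ell,n}:=2^\ell h_\ell^2\,\eta_\ell^{1/2}\,m_n(h_\ell^2\cB).
\]
By Lemma \ref{l:mean} and \eqref{shell}, $Z_{\ell,n}z$ depends only on the
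values of $z$ on $\{c2^{-\ell}\le\omega\le C2^{-\ell}\}$. These sets have bounded
overlap, and $2^\ell P\le C$ on them. Hence
$\sum_{\ell,n}\|Z_{\ell,n}z\|_0^2\le C\|z\|_0^2$. Also
$\|Y_{\ell,n}\|\le C2^{-\ell}$. The strongly convergent sums
\[
T:=\sum_{\ell,n}Z_{\ell,n}^*Z_{\ell,n},\qquad J:=\sum_{\ell,n}Z_{\ell,n}^*Y_{\ell,n}
\]
thus define operators of norm at most $C$ with range in $L_2(\Omega)$. By
{\bf(H)}, $u/P\in L_2(\Omega)$. By \eqref{mean} and \eqref{shell},
$Z_{\ell,n}(u/P)=Y_{\ell,n}f$. Therefore
\begin{equation}\label{normal}
T(u/P)=Jf.
\end{equation}

\begin{proposition}\label{p:coercive}
For all $z\in L_2(\Omega)$ one has $\langle Tz,z\rangle\ge c\kappa^{-4}\|z\|_0^2$.
\end{proposition}

\begin{proof}
By density we may assume that $z$ vanishes on $\{\omega<s\}$ for some $s>0$. Put
$y=Pz$ and $y_\ell=w(h_\ell^2\cB)y\in\HH^2$. Then $\psi_0(h_\ell^2\cB)y=y-y_\ell$
and $\psi_1(h_\ell^2\cB)y=h_\ell^2\cB y_\ell$, so that
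\[
\mathcal E^2:=\sum_{\ell\ge0}\Big(4^\ell\|y-y_\ell\|_{L_2(S_\ell)}^2
+4^{-\ell}\|\cB y_\ell\|_{L_2(S_\ell)}^2\Big)\le C\langle Tz,z\rangle.
\]
We glue the $y_\ell$ into an element of $V$. Let $\chi_\ell$ be the composition
with $\omega$ of the piecewise linear hat function that is $1$ at $2^{-\ell}$
and $0$ at all other nodes $2^{-k}$, $k\ge0$. Then $\sum_\ell\chi_\ell=1_\Omega$,
$\chi_\ell$ vanishes outside $S_\ell$, and $|\nabla_a\chi_\ell|\le2^{\ell+1}$. By
Lemma \ref{l:mean} the sum $v:=\sum_\ell\chi_\ell y_\ell$ is finite. Hence
$v\in V$, and by convexity
\begin{equation}\label{glue}
\|(y-v)/\omega\|_{L_2(\Omega)}\le C\mathcal E.
\end{equation}

Let $B_\ell:=\{2^{-\ell-1}<\omega<2^{-\ell}\}$ and $e_\ell:=y_\ell-y_{\ell+1}$.
Choose a function $\varphi$ of $\omega$, with values in $[0,1]$ and Lipschitz
constant $2^{\ell+2}$, that equals $1$ on $B_\ell$ and vanishes outside
$S_\ell':=S_\ell\cap S_{\ell+1}$. By \eqref{ims},
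\[
\|\nabla_ae_\ell\|_{L_2(B_\ell)}^2\le\|\varphi e_\ell\|_1^2
\le C\Big(4^\ell\|e_\ell\|_{L_2(S_\ell')}^2+4^{-\ell}\|\cB e_\ell\|_{L_2(S_\ell')}^2\Big).
\]
Since $e_\ell=(y-y_{\ell+1})-(y-y_\ell)$, summation gives
\begin{equation}\label{cacc}
\sum_\ell\Big(4^\ell\|e_\ell\|_{L_2(B_\ell)}^2+\|\nabla_ae_\ell\|_{L_2(B_\ell)}^2\Big)\le C\mathcal E^2.
\end{equation}

By the product rule,
\[
\fb(\chi_\ell y_\ell,v)=\langle\cB y_\ell,\chi_\ell v\rangle
+\int_D\nabla_a\chi_\ell\cdot\big(y_\ell\nabla_a\bar v-\bar v\,\nabla_ay_\ell\big).
\]
Outside the layers $B_\ell$ all the gradients $\nabla_a\chi_k$ vanish almost
everywhere. On $B_\ell$ only $k=\ell$ and $k=\ell+1$ contribute, and
$\nabla_a\chi_{\ell+1}=-\nabla_a\chi_\ell$. Summing over $\ell$ and using
\eqref{cacc}, we find
\begin{align*}
\|v\|_1^2&=\sum_\ell\langle\cB y_\ell,\chi_\ell v\rangle
+\sum_\ell\int_{B_\ell}\nabla_a\chi_\ell\cdot\big(e_\ell\nabla_a\bar v-\bar v\,\nabla_ae_\ell\big)\\
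&\le C\mathcal E\big(\|v\|_1+\|v/\omega\|_{L_2(\Omega)}\big).
\end{align*}
Now {\bf(H)} gives first $\|v\|_1\le C\kappa\mathcal E$ and then
$\|v/\omega\|_{L_2(\Omega)}\le C\kappa^2\mathcal E$. Together with \eqref{glue}
this yields $\|z\|_0\le\sigma\|y/\omega\|_{L_2(\Omega)}\le C\kappa^2\mathcal E$.
\end{proof}

Thus $T$ is invertible on $L_2(\Omega)$, and \eqref{normal} becomes
\begin{equation}\label{formula}
\cG=PT^{-1}J.
\end{equation}

\subsection{The local cost of one step}
For an operator $A$ put $[A]:=\sup_i\cK_{G_i}(A)$. We call $A$ \emph{local} if
it maps $L_2(G_i)$ into $L_2(G_i^+)$ for every $i$.

\begin{lemma}\label{l:local}
If $A'$ is local, then $[AA']\le2^q[A][A']$. The operators $P$, $T$ and $J$ are
local, and $[P]+[T]+[J]\le2^{Cq}$.
\end{lemma}

\begin{proof}
Since $G_i^+\subset\Omega$, we have $A=\sum_kA\theta_k$ on $L_2(G_i^+)$. By
Lemma \ref{l:rules} and (W2),
\[
\cK_{G_i^+}(A)\le\sum_k\cK_{G_k}(A)\,\cK_{G_i^+}(\theta_k)\le2^q[A].
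\]
The first assertion now follows from Lemma \ref{l:rules}(ii).

If $G_k$ meets $G_i^+$, then $s_k\le2\sigma s_i$. So (W2) gives
\begin{equation}\label{KP}
\cK_{G_i^+}(P)\le C2^qs_i^{1/2},\qquad\cK_{G_i^+}(\eta_\ell)\le2^q.
\end{equation}
The terms of $T$ and $J$ are
\[
4^\ell P\,\psi_n(h_\ell^2\cB)\,\eta_\ell\,\psi_n(h_\ell^2\cB)\,P
\qquad\text{and}\qquad
4^\ell h_\ell^2\,P\,\psi_n(h_\ell^2\cB)\,\eta_\ell\,m_n(h_\ell^2\cB).
\]
By Lemma \ref{l:mean}, they annihilate $L_2(G_i)$ unless $G_i$ is within
distance $h_\ell$ of $\{\eta_\ell>0\}$. By (W1) and \eqref{shell} this forces
\[
s_i/(5\sigma)\le2^{-\ell}\le8\sigma^2s_i.
\]
Only $C$ values of $\ell$ remain, and for them $2h_\ell\le s_i/2$. When the
factors of such a term are applied in turn to a function in $L_2(G_i)$, all
results therefore lie in $L_2(G_i^+)$. So $T$ and $J$ are local. The bounds
follow from Lemma \ref{l:rules}, \eqref{Kw} and \eqref{KP}, because
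$2^\ell s_i\le C$ and $s_i\le1$.
\end{proof}

\subsection{Completion of the proof}
Let $0<\tau\le1/2$. We first approximate $\cG$ to accuracy $\tau$ as an
operator on $L_2(D)$.

By Proposition \ref{p:coercive}, the spectrum of $T$ on $L_2(\Omega)$ lies in an
interval $[a,b]$ with $a=c\kappa^{-4}\le1$ and $b=C\ge2$. With the Chebyshev
polynomial $\mathrm T_k$, define the polynomial $\pi_k$ by
\[
1-x\pi_k(x)=\mathrm T_k\Big(\frac{b+a-2x}{b-a}\Big)\Big/\mathrm T_k\Big(\frac{b+a}{b-a}\Big).
\]
Then $|1/x-\pi_k(x)|\le2a^{-1}{\rm e}^{-2k\sqrt{a/b}}$ on $[a,b]$. The polynomial
$1-x\pi_k(x)$ is bounded by one on $[0,1]$, so the coefficients of $\pi_k$ are
at most $C^k$ in modulus. By \eqref{formula} and Lemma \ref{l:local}, there is a
$k\le C\kappa^2\log(\kappa/\tau)$ such that $A:=P\pi_k(T)J$ satisfies
\[
\|\cG-A\|\le\tau/3,\qquad[A]\le2^{Cqk}.
\]

Next we pass from the local to the global cost. Let $s=\tau/(3\kappa\sigma)$ and
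$F=\sum_{s_i\ge s}\theta_i$. Then $0\le F\le1$, and $F=1$ where
$\omega\ge\sigma s$. Testing \eqref{problem} with its solution and using
{\bf(H)}, we get
\[
\|\cG(1-F)f\|_1\le\kappa\|\omega(1-F)f\|_0\le\tfrac\tau3\|f\|_0.
\]
Thus $\|\cG-AF\|\le2\tau/3$. By (W3),
\[
\cK(AF)\le\sum_{s_i\ge s}\cK_{G_i}(A)\,\cK(\theta_i)<K:=(\Gamma/s)^q\,2^{Cqk}.
\]
Lemma \ref{l:rules}(iii) with $R=\lceil3K^2/\tau\rceil$ now gives elementary
operators $A_1,\dots,A_R$ with $\|\cG-\sum_nA_n\|\le\tau$ and $\sum_n\|A_n\|\le K^2$.

Finally put $L_n={\rm e}^{-\tau\cB}A_n$. By \eqref{smooth} and \eqref{heat},
\[
\Big\|\cG-\sum_nL_n\Big\|_{L_2\to\HH^1}\le C\kappa^3\tau^{1/(8\kappa)}+\tau^{1/2},\qquad
\sum_n\|L_n\|_{L_2\to\HH^1}\le\tau^{-1/2}K^2.
\]
The choice $\tau=(c\ve/\kappa^3)^{8\kappa}$ gives \eqref{approx}. For this
choice $k\le C\kappa^3\log(\kappa/\ve)$, and \eqref{rank} follows. \qed

\section{Concluding Remarks: The Price of the Geometry}\label{s:loss}

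The ranks obtained above are powers of $1/\ve$, while those on product domains
are polylogarithmic. We show that this loss is real, that the exponent in
Theorem \ref{t:collective} must grow linearly with $m$, and that convexity alone
does not suffice in Theorem \ref{t:convex}.

\begin{theorem}\label{t:lower}
Let $\cB$ be the Dirichlet Laplacian on a cube $D$, and let $v$ denote a
function of rank $R\ge1$.

\noindent{\rm(i)} If $\Omega$ is the unit disc in $D=(-1,1)^2$ and $f\equiv1$,
then $\|u-v\|_0\ge cR^{-3/2}$.

\noindent{\rm(ii)} For each even $m$ there is a $c_m>0$ with the following
property. For arbitrarily small $\ve$ there is a (disconnected) open set
$\Omega$ covered by Theorem \ref{t:collective}, with $d=m$, $\kappa=2$ and
$\Gamma=1$, such that for $f\equiv1$ the bound $\|u-v\|_{L_2(\Omega)}\le\ve$
implies $R\ge c_m\ve^{-m/4}$.

\noindent{\rm(iii)} For each even $d$ there are a convex polytope
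$\Omega\subset D=(-1,1)^d$ and a rank-one $f\neq0$ such that
$\|u-v\|_0\le cd^{-4}\|f\|_0$ implies $R\ge c\,2^{d/2}$.
\end{theorem}

\begin{proof}
(i) We have $4u=(t-s)_+$ with $s=x_1^2$ and $t=1-x_2^2$. Restrict to $x_1,x_2>0$
and $s,t\in(1/4,3/4)$, where this change of variables preserves ranks and gives
equivalent norms. Split $(1/4,3/4)$ into $2R$ equal intervals. On the $k$th one
take a rescaled copy $\varphi_k$ of a fixed smooth bump function, with
$\|\varphi_k''\|_{L_2}=1$. The $\varphi_k''$ are orthonormal, and
\[
\iint(t-s)_+\,\varphi_k''(s)\varphi_l''(t)\,{\rm d}s\,{\rm d}t
=\int\varphi_k\varphi_l''=-cR^{-2}\delta_{kl}.
\]
This matrix has Frobenius distance $cR^{-3/2}$ from the matrices of rank at most $R$.

(ii) Let $D=(0,1)^m$ and $\Phi(x)=x$. Divide $D$ into cells of side $h=2^{-l}$.
Index them by pairs $(i,k)\in\{1,\dots,N\}^2$, $N=h^{-m/2}$, according to the
first and the last $m/2$ coordinates. Let $H$ be a Hadamard matrix of order $N$.
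Let $U=\Omega$ be the union of the open cubes concentric with the cells, of side
$h$ if $H_{ik}=1$ and of side $h/2$ otherwise. Then {\bf(H)} holds with
$\kappa=2$, by \eqref{hardy} on each cube.

By scaling and the maximum principle, the mean of $u$ over the central cube of
side $h/2$ in cell $(i,k)$ is $h^2(\gamma+\gamma'H_{ik})$, where $\gamma$ and
$\gamma'>0$ depend only on $m$. The corresponding means of $v$ form a matrix of
rank at most $R$. All singular values of $H$ equal $\sqrt N$, so
\[
\|u-v\|_{L_2(\Omega)}^2\ge(h/2)^mh^4\gamma'^2N(N-R-1)=2^{-m}\gamma'^2h^4\Big(1-\frac{R+1}{N}\Big).
\]
With $\ve=2^{-m/2-1}\gamma'h^2$ this forces $R+1\ge3N/4$.

(iii) For $e\in\{-1,1\}^d$ let $Q_e$ be the open cube with center $e/2$ and half
side $\eta=1/(4d)$. The indicator function $f$ of the union of all $Q_e$ has
rank one. For a nonempty $X\subset\{-1,1\}^d$ let $\Omega$ be the convex hull of
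the $Q_e$ with $e\in X$.

If $e\notin X$, the functional $x\mapsto e\cdot x$ separates $Q_e$ from
$\Omega$, so $u=0$ on $Q_e$. If $e\in X$, then $u$ dominates on $Q_e$ the
solution $u_e\in H_0^1(Q_e)$ of $-\Delta u_e=1$. We have
$\int u_e\ge(\int\varphi)^2/\int|\nabla\varphi|^2$ for nonzero real
$\varphi\in H^1_0(Q_e)$. The choice $\varphi=\dist(\cdot,\partial Q_e)$ shows that
the mean of $u$ on $Q_e$ is at least $\gamma:=\eta^2/(d+1)^2\ge cd^{-4}$.

Let $N=2^{d/2}$. The means of $\re v-\gamma/2$ on the $Q_e$ form a real
$N\times N$ matrix of rank at most $r=2R+1$. If $\|u-v\|_0\le\gamma\|f\|_0/4$,
then at least three quarters of its entries are nonzero and have the sign of
$2\cdot1_X-1$.

We now use the counting argument of \cite{AFR}. By Warren's theorem \cite{Wa},
$M$ real polynomials of degree at most $k$ in $n\le M$ variables take at most
$(4{\rm e}kM/n)^n$ sign patterns without zeros. Hence, for $r\le N/2$, matrices
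of rank at most $r$ have at most $(4{\rm e}N/r)^{2rN}$ such patterns. Zero
entries can be removed by a small perturbation of the factors. By Hoeffding's
inequality, each pattern agrees in three quarters of the entries with at most a
fraction ${\rm e}^{-N^2/8}$ of all sets $X$. For a small absolute constant $c$,
the patterns of rank at most $cN$ therefore miss some nonempty $X$. For this $X$
we must have $2R+1>cN$.
\end{proof}

Parts (i) and (iii) concern, like our upper bounds, the solution extended by
zero. Part (ii) holds even when the error is measured only on $\Omega$.

Several questions remain. The absolute constant in our exponents is large, and
its best value is unknown even for the ball. We do not know whether the exponent
in Theorem \ref{t:convex} must grow linearly with $m$. The operators $L_n$ are
products of low-dimensional exponentials ${\rm e}^{-z\cB_j}$ and of
multiplications, so it is natural to ask for a cost analysis in the manner of
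\cite[\S\S6--8]{DDGS}; we have not carried one out. Finally, Hardy's inequality
fails for natural boundary conditions, and the Neumann problem on these domains
will require a different argument.

\end{document}
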